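# A Kernel Stochastic Gradient Algorithm for Closed Loop Problems without Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barty, Roy and Strugarek solve closed-loop stochastic problems by sampling the gradient at one point and spreading it with a kernel. Their convergence theorems assume that the resulting bias is small along the iterates, which cannot be read off the data. We show that this assumption is essential: for any usual choice of kernels and steps, the iterates are almost surely unbounded on some least-square problem with one linear constraint.

We then remove the assumption by adding one term to the update, at no cost in gradient evaluations. The cost of the last iterate converges almost surely to the optimal value, for every law of the noise, every closed convex feasible set and every coercive convex cost with linearly bounded subgradients. No regularity of the optimal feedback is needed.

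For multistage constraints, we obtain convergence in norm without strong convexity. This also holds for the original algorithm under its original bias assumption. Finally, for smooth strongly convex costs and pointwise constraints, the gradient step can be constant even when the gradient does not vanish at the optimum, and the resulting rate is optimal.

**Keywords:** Stochastic Subgradient, Closed-Loop Problems, Kernel Smoothing, Strong Convergence

## 1. Motivation

Let $\boldsymbol\xi$ be a random variable with law $\mu$, and let $U^f$ be a set of feasible feedbacks in $L^2(\mu)$. We study the problem

$$\min_{u\in U^f}\ \mathcal J(u):=\mathbb E\big(j(u(\boldsymbol\xi),\boldsymbol\xi)\big).\tag{1}$$

To solve it without discretizing the noise beforehand, [Barty et al., 2005] draw independent copies $\boldsymbol\xi^k$ of $\boldsymbol\xi$ and set

$$u^{k+1}=\Pi_{U^f}\Big(u^k-\rho_k\,r^k(\boldsymbol\xi^{k+1})K^k(\boldsymbol\xi^{k+1},\cdot)\Big),\qquad r^k=\nabla_uj(u^k(\cdot),\cdot),\tag{2}$$

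where $K^k$ is a kernel of mass about $\epsilon_k$. They obtain norm convergence when $j$ is strongly convex (their Theorem 2.2). When $j$ is only convex and $U^f$ is a subspace, they obtain convergence of the costs and optimality of the weak cluster points (their Theorem 2.3). Both results assume, with $\beta_k$ proportional to $\epsilon_k$, that

$$\Big\|r^k-\frac1{\epsilon_k}\int r^k(x)K^k(x,\cdot)\,\mu(dx)\Big\|\le\beta_k(1+\|r^k\|),\qquad\sum_k\rho_k\epsilon_k\beta_k<\infty.\tag{3}$$

This asks $r^k$ to be smooth at the scale of $K^k$. But $r^k$ is produced by the algorithm, out of projections and of kernels at that very scale.

Later work keeps a condition of this kind. [Barty et al., 2007] treat subgradients and convex constraints in a Hilbert space under a summable bias. Also under a summable bias, [Geiersbach and Pflug, 2019] prove weak convergence of the whole sequence, and norm convergence under strong convexity. [Csillag et al., 2026] refine the representation of a functional gradient so as to maintain a relative error bound; they reach global minimizers for smooth costs under a Polyak–Łojasiewicz type condition. Results without a condition on the iterates are known in unconstrained regression (see e.g. [Györfi and Walk, 1997, Zhang and Simon, 2022]), where there is no projection.

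Our results are the following.

- Subsection 2.2 contains the main theorem. With one more term in (2), the conclusions of Theorem 2.3 of [Barty et al., 2005] hold without (3) and for every closed convex $U^f$. Differentiability of $j$, a density for $\mu$ and the condition $\sum\rho_k\epsilon_k^2<\infty$ are not needed either. We require only properties of the kernels themselves, and we verify them for explicit families.
- Subsection 2.3 replaces weak convergence by norm convergence for multistage problems, without strong convexity. It covers both the new update and (2).
- Subsection 2.4 addresses a question from the conclusion of [Barty et al., 2005], namely whether $\rho_k$ has to decrease.
- Section 3 gives applications, including a problem on which (2) diverges.

Several ideas are borrowed. The new term is a sampled analogue of the total variation penalty that enforces consensus in networks [Ben-Ameur et al., 2013]. Comparing the last iterate with its predecessors follows [Shamir and Zhang, 2013], although here each comparison loses a constant factor. Measurable subsequences are taken from [Kabanov and Stricker, 2001]. For strictly convex integrands, the passage from weak to norm convergence goes back to [Visintin, 1984].

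## 2. Theoretical framework

### 2.1. Algorithm

We write $|\cdot|$ for Euclidean norms. The following assumptions hold throughout.

- $\mu$ is a probability on a Borel set $\Xi\subset\mathbb R^m$, and $H=L^2(\mu;\mathbb R^p)$ has norm $\|\cdot\|$.
- $U^f\subset H$ is nonempty, closed and convex, and $\Pi$ is the projection onto it.
- $j:\mathbb R^p\times\Xi\to\mathbb R\cup\{+\infty\}$ is Borel, and is convex and lower semicontinuous in its first variable. The criterion $\mathcal J$ is finite on $U^f$.
- There are a Borel map $g$ and constants $c\ge0$, $d>0$ such that, for all $u\in U^f$, the function $r_u=g(u(\cdot),\cdot)$ satisfies

$$r_u(x)\in\partial j(u(x),x)\ \text{ a.e.},\qquad\|r_u\|\le c\|u\|+d.\tag{4}$$

It follows that

$$\mathcal J(u)-\mathcal J(v)\le\langle r_u,u-v\rangle\qquad(u,v\in U^f).\tag{5}$$

Hence $\mathcal J$ is Lipschitz on bounded subsets of $U^f$, and weakly lower semicontinuous on $U^f$. We denote its infimum by $\mathcal J^*$ and the solution set by $U^*$.

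Fix deterministic $u^0\in U^f$, steps $\rho_k,\epsilon_k>0$ and bounded Borel kernels $K^k$. Put
$$r^k=r_{u^k},\quad N_k=c\|u^k\|+d,\quad\gamma_k=\rho_k\epsilon_k,\quad\tau_n=\sum_{k<n}\gamma_k,\quad\Delta v(x,y)=v(y)-v(x).$$

**Algorithm 2.1.** Step $k$:

- Sample $\boldsymbol\xi^{k+1}$ from $\mu$, independently of $\mathcal F^k=\sigma(\boldsymbol\xi^1,\dots,\boldsymbol\xi^k)$.
- Set $u^{k+1}=\Pi(u^k-\gamma_kD^k)$ where, with $x=\boldsymbol\xi^{k+1}$,

$$\epsilon_kD^k(y)=K^k(x,y)\,r^k(x)+\lambda_k(x,y)\big(K^k(x,y)+K^k(y,x)\big)\big(u^k(y)-u^k(x)\big).$$

The choice $\lambda_k=0$ gives (2). A positive $\lambda_k$ pulls the control, near the draw, towards its value at the draw. We use jointly measurable versions of the iterates; by independence, the choice of version is a.s. irrelevant. We write $\bar D^k=\mathbb E(D^k|\mathcal F^k)$.

When $\lambda_k\ne0$, the kernels will satisfy, for some constant $b$,

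$$0\le K^k\le b,\qquad\int K^k(x,y)\,\mu(dy)=\epsilon_k\quad\text{for a.e. }x.\tag{6}$$

Then $\pi_k(dx,dy)=\epsilon_k^{-1}K^k(x,y)\mu(dx)\mu(dy)$ is a probability with first marginal $\mu$. For $q\in\{1,2\}$, the oscillation of $v\in H$ at scale $k$ is the seminorm
$$[v]_k=\Big(\int|\Delta v|^q\,d\pi_k\Big)^{1/q}.$$

We consider two rules. In both, $\lambda_k=0$ where the denominator vanishes.

- **Rule 1.** If $|r_u|\le d$ a.e. for all $u\in U^f$, take $c=0$, $q=1$ and $\lambda_k(x,y)=2d/|\Delta u^k(x,y)|$.
- **Rule 2.** In general, take $q=2$ and $\lambda_k=2N_k/[u^k]_k$.

Rule 1 uses only point values of $u^k$. Rule 2 needs two integrals of $u^k$, neither of which involves $j$.

We will use the lemma of [Robbins and Siegmund, 1971] in the following form. Let $V_k,Z_k\ge0$ be adapted, let $a_k\ge0$ be summable, and suppose that $\mathbb E(V_{k+1}|\mathcal F^k)\le V_k+a_k(1+V_k)-Z_k$. Then a.s. $V_k$ has a finite limit and $\sum Z_k<\infty$.

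### 2.2. Projection on an arbitrary closed convex set

**Theorem 2.2.** *(i) Assume that $\mathcal J$ is coercive on $U^f$.*

*(ii) Assume that the kernels satisfy (6) and that, for some $\kappa\ge1$ and all $v\in H$,*

$$[v]_k\to0,\tag{7a}$$
$$[v]_k\le\kappa[v]_l\quad\text{whenever }k\ge l.\tag{7b}$$

*(iii) Assume that*

$$\sum_k\rho_k\epsilon_k=\infty,\qquad\sum_k\rho_k^2\epsilon_k<\infty.\tag{8}$$

*Then, under Rule 1 or Rule 2, almost surely $(u^k)$ is bounded, $\mathcal J(u^k)\to\mathcal J^*$, and all weak cluster points of $(u^k)$ lie in $U^*$.*

*(iv) If $\mathcal J$ is also strongly convex, then $(u^k)$ converges a.s. in norm to the solution of (1).*

**Proof.** By coercivity and weak lower semicontinuity, there is some $u^*\in U^*$. By (6), $\epsilon_k\le b$. Thus $\sum\gamma_k^2<\infty$ and $\gamma_k\to0$.

*Step 1: the correction absorbs the bias.* The function $w=\lambda_k\Delta u^k$ is antisymmetric in $(x,y)$. Under either rule,
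$$\|w\|_{L^2(\pi_k)}\le2N_k,\qquad\int\langle w,\Delta u^k\rangle\,d\pi_k=2N_k[u^k]_k.$$
For every $e\in H$, Hölder's inequality gives
$$\Big|\int\langle w,\Delta e\rangle\,d\pi_k\Big|\le2N_k[e]_k,\qquad\Big|\int\langle r^k(x),\Delta e\rangle\,d\pi_k\Big|\le N_k[e]_k.$$
Apply Lemma 2.9 with $a(x,y)=r^k(x)$, and then (5). For every $v\in U^f$,

$$\begin{aligned}\langle\bar D^k,u^k-v\rangle&\ge\langle r^k,u^k-v\rangle-N_k\big([u^k]_k+[v]_k\big)+2N_k\big([u^k]_k-[v]_k\big)\\&\ge\mathcal J(u^k)-\mathcal J(v)+N_k[u^k]_k-3N_k[v]_k.\end{aligned}\tag{9}$$

The oscillation of the iterate appears with a favourable sign, and the error involves only the oscillation of $v$. The same lemma gives

$$\gamma_k^2\,\mathbb E(\|D^k\|^2|\mathcal F^k)\le25\,b\,\rho_k^2\epsilon_kN_k^2.\tag{10}$$

By induction, $u^k$ and $D^k$ have finite second moments.

*Step 2: boundedness.* Choose $R_0>0$ such that $\mathcal J(u)\ge\mathcal J^*+1$ for all feasible $u$ with $\|u-u^*\|\ge R_0$. For these $u$, convexity gives $\mathcal J(u)-\mathcal J^*\ge\|u-u^*\|/R_0$. They also satisfy $c\|u\|+d\le C_0\|u-u^*\|$ for a constant $C_0$. By (7a), there is a deterministic $k_0$ such that $3C_0[u^*]_k\le1/R_0$ for $k\ge k_0$. For such $k$, (9) shows that
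$$\|u^k-u^*\|\ge R_0\ \Longrightarrow\ \langle\bar D^k,u^k-u^*\rangle\ge0.$$

Let $v^k$ be the projection of $u^k$ onto the closed ball with centre $u^*$ and radius $R_0$, and let $V_k=\|u^k-v^k\|^2$. The point $v^k$ lies on the segment $[u^*,u^k]$, so it is feasible and $\langle\bar D^k,u^k-v^k\rangle\ge0$. Since $\Pi$ is nonexpansive,
$$V_{k+1}\le\|u^{k+1}-v^k\|^2\le\|u^k-v^k-\gamma_kD^k\|^2.$$
By (10), $\mathbb E(V_{k+1}|\mathcal F^k)\le V_k+C\rho_k^2\epsilon_k(1+V_k)$ for $k\ge k_0$ and a constant $C$. The Robbins–Siegmund lemma shows that $(u^k)$ is a.s. bounded.

*Step 3: two pathwise inequalities.* Lemma 2.10 now applies. Fix a bounded path on which its conclusion holds. Let $R$ bound $\|u^*\|$ and all the $\|u^k\|$, and put
$$\bar N=cR+d,\qquad A=3\kappa\bar N/d,\qquad Q_k=\mathcal J(u^k)-\mathcal J^*+N_k[u^k]_k\ge0.$$
We have $[u^k]_k\le\kappa[u^k]_0$ and $\pi_0\le(b/\epsilon_0)\,\mu\otimes\mu$. Hence $(Q_k)$ is bounded, say by $\bar Q$.

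Insert (9) in Lemma 2.10, first with $v=u^*$ and then with $v=u^l$. In the second case, (7b) gives $\mathcal J(u^l)-\mathcal J^*+3N_k[u^l]_k\le AQ_l$ for $k\ge l$. We obtain a sequence $\delta_l\to0$ such that, for all $n\ge l$,

$$\sum_{k=l}^{n-1}\gamma_kQ_k\le2R^2+3\kappa\bar N[u^*]_l(\tau_n-\tau_l)+\delta_l,\tag{11}$$

$$\frac12\|u^n-u^l\|^2+\sum_{k=l}^{n-1}\gamma_kQ_k\le AQ_l(\tau_n-\tau_l)+\delta_l.\tag{12}$$

*Step 4: the last iterate.* Suppose that $\mathcal J(u^n)-\mathcal J^*\ge2\eta>0$ for infinitely many $n$, and let $n\to\infty$ along these indices. Choose $\theta>0$ with $2A\bar Q\theta<(\eta/\bar N)^2$, and fix $S>\theta$. The indices $l<n$ with $\tau_n-\tau_l\le S$ tend to infinity uniformly. So $\gamma_{l-1}$, $\gamma_l$, $\delta_l$ and $[u^*]_l$ tend to zero uniformly over them.

First let $\tau_n-\tau_l\le\theta$. For large $n$, (12) gives $\|u^n-u^l\|\le\eta/\bar N$, and (5) then gives $Q_l\ge\eta$. The sum of $\gamma_lQ_l$ over these indices is therefore at least $\eta\theta-o(1)$.

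Next let $\theta<\tau_n-\tau_l\le S$. The sum in (12) contains all the terms just considered. Thus, for large $n$,
$$Q_l\ge\frac{\eta\theta}{2A(\tau_n-\tau_l)}.$$
Multiply by $\gamma_l$ and sum over this second range. On the right we get a Riemann sum whose mesh tends to zero, and the left side is bounded by (11). In the limit,
$$\frac{\eta\theta}{2A}\log\frac S\theta\le2R^2.$$
Since $S$ is arbitrary, this is a contradiction. Hence $\mathcal J(u^n)\to\mathcal J^*$.

Weak cluster points are feasible, and they are optimal by weak lower semicontinuity. If $\mathcal J$ is strongly convex with modulus $B$, evaluating it at the midpoint of $u^n$ and $u^*$ gives $\frac B4\|u^n-u^*\|^2\le\mathcal J(u^n)-\mathcal J^*$. This proves (iv). □

**Remark 2.3 (Convergence speed).** Let $\bar u^n=\tau_n^{-1}\sum_{k<n}\gamma_ku^k$. Under Rule 1, expanding $\|u^k-\gamma_kD^k-u^*\|^2$, using (9)–(10) and summing gives
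$$\mathbb E\,\mathcal J(\bar u^n)-\mathcal J^*\le\frac1{2\tau_n}\Big(\|u^0-u^*\|^2+\sum_{k<n}\gamma_k\big(6d[u^*]_k+25bd^2\rho_k\big)\Big).$$
Thus a rate follows from the regularity of a single solution, whatever the feasible set.

We now verify assumption (ii). The second family below includes the Gaussian and box profiles.

**Proposition 2.4 (Choice of kernels).** *Let $\epsilon_k\le1$ be nonincreasing with limit $0$. Both families below satisfy (6), (7a) and (7b), for $q=1$ and $q=2$.*

*(a) Let $\mu$ be arbitrary. Take nested finite partitions $\mathcal P_0=\{\Xi\},\mathcal P_1,\dots$ that generate the Borel sets. At step $k$, use the finest of $\mathcal P_0,\dots,\mathcal P_k$ whose non-null cells all have mass at least $\epsilon_k$. Put $K^k=\epsilon_k/\mu(C)$ on $C\times C$ for each non-null cell $C$, and $K^k=0$ elsewhere.*

*(b) Let $\Xi=[0,1]^m$, and let $\mu$ have a density between two positive constants. Let $c_1\mathbf 1_{|z|\le a}\le K(z)\le c_2e^{-|z|}$, with $c_1>0$ and $0<a\le1$. With $h_k=\epsilon_k^{1/m}$, put*
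$$K^k(x,y)=\frac{\epsilon_k\,K((y-x)/h_k)}{\int K((z-x)/h_k)\,\mu(dz)}.$$
*In this case, $[v]_k=O(\epsilon_k^{\alpha/m})$ for every $\alpha$-Hölder function $v$, where $0<\alpha\le1$.*

**Proof.** (a) Condition (6) holds with $b=1$. The level of the partition is nondecreasing and tends to infinity. Let $P_l$ be the averaging operator over the cells used at step $l$. Both marginals of $\pi_k$ equal $\mu$, so for $k\ge l$,
$$[v]_k=[v-P_lv]_k\le2\|v-P_lv\|_{L^q(\mu)}\le2[v]_l,$$
where the last step is Jensen's inequality. This is (7b). Martingale convergence gives (7a).

(b) The denominator is comparable to $\epsilon_k$, uniformly in $x$ and $k$. This gives (6), with $b$ independent of the steps. Define
$$\omega(z)^q=\int_{\Xi\cap(\Xi-z)}|v(x+z)-v(x)|^q\,dx,\qquad M(h)=h^{-m}\int_{|z|\le h}\omega(z)^q\,dz.$$
Since $\Xi$ is convex, $\omega(nz)\le n\omega(z)$ for integers $n\ge1$. Hence $M(nh)\le n^qM(h)$. Split the integral defining $[v]_k^q$ into the shells $(n-1)ah_k<|y-x|\le nah_k$. As $\sum_nn^{m+q}e^{-(n-1)a}$ is finite, $[v]_k^q$ is at most a constant times $M(ah_k)$. The lower bound on $K$ gives the reverse comparison. Continuity of translations now gives (7a), and the Hölder estimate is immediate.

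For (7b), let $|x-y|\le h'\le h\le1$. The points $z\in\Xi$ within $h/2$ of $(x+y)/2$ lie within $h$ of both $x$ and $y$, and their volume is at least a constant times $h^m$. Averaging the triangle inequality over them gives
$$|\Delta v(x,y)|^q\le C\big(F(x)+F(y)\big),\qquad F(x)=h^{-m}\int_{z\in\Xi,\,|z-x|\le h}|\Delta v(x,z)|^q\,dz.$$
Integrating over $|x-y|\le h'$ yields $M(h')\le C'M(h)$, with $C'$ independent of $v$, $h$ and $h'$. □

**Remark 2.5 (When the correction vanishes).** In case (a), suppose that $u^0$ is constant and that $P_kU^f\subset U^f$ for all $k$. If $z=P_kz$, then $P_k\Pi z$ is feasible and at least as close to $z$ as $\Pi z$, so $P_k\Pi z=\Pi z$. By induction, $u^k=P_ku^k$ and the correction is zero. Theorem 2.2 then applies to (2) itself, without (3).

### 2.3. Multistage constraints: convergence in norm

For general convex problems in a Hilbert space, even the exact projected gradient method can fail to converge in norm, as the alternating projections of [Hundal, 2004] show. The structure of multistage problems rules this out.

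**Theorem 2.6.** *(i) Assume that $u=(u_1,\dots,u_T)$ is split into blocks and that*
$$U^f=\{u\in H:\ u(x)\in\Gamma(x)\text{ a.e., and each }u_t\text{ is }\mathcal G_t\text{-measurable}\},$$
*where $\mathcal G_1\subset\dots\subset\mathcal G_T$ are $\sigma$-fields of Borel sets and each $\Gamma(x)$ is closed and convex.*

*(ii) Assume that, for some $a>0$ and $\varphi\in L^1(\mu)$,*

$$j(z,x)\ge a|z|^2-\varphi(x)\qquad\text{for a.e. }x\text{ and all }z\in\Gamma(x).\tag{13}$$

*(iii) Assume (8). Then the following statements hold.*

*(a) Under Rule 1 or Rule 2, with (6), (7a) and (7b), we have $\operatorname{dist}(u^k,U^*)\to0$ a.s. In particular, if the solution is unique, $u^k$ converges to it a.s. in norm.*

*(b) For the original update (2), assume (3) with deterministic $\beta_k$, and assume $\int K^k(x,y)^2\mu(dy)\le b\epsilon_k$ for all $x$. Then $(u^k)$ converges a.s. in norm to a random point of $U^*$, whether or not the solution is unique.*

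Condition (13) holds automatically when the sets $\Gamma(x)$ are uniformly bounded, by the subgradient inequality at $u^0(x)$. Linear costs are then allowed.

**Proof.** By (13), $\mathcal J$ is coercive, so $U^*$ is nonempty and bounded. Statement (a) follows from Theorem 2.2 and Lemma 2.11.

For (b), we have $\gamma_k^2\mathbb E(\|D^k\|^2|\mathcal F^k)\le b\rho_k^2\epsilon_kN_k^2$. By (3) and (5), every $v\in U^*$ satisfies

$$\langle\bar D^k,u^k-v\rangle\ge\mathcal J(u^k)-\mathcal J^*-\beta_k(1+N_k)\|u^k-v\|.\tag{14}$$

Fix $u^*\in U^*$ and put $V_k=\|u^k-u^*\|^2$. Then, for a constant $C$,
$$\mathbb E(V_{k+1}|\mathcal F^k)\le V_k+C(\gamma_k\beta_k+\rho_k^2\epsilon_k)(1+V_k)-2\gamma_k\big(\mathcal J(u^k)-\mathcal J^*\big).$$
By the Robbins–Siegmund lemma and (8), a.s. $(u^k)$ is bounded and $\liminf\mathcal J(u^k)=\mathcal J^*$. Lemma 2.11, applied on each path to a minimizing subsequence, gives $\liminf\operatorname{dist}(u^k,U^*)=0$.

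Lemma 2.10 and (14) provide, almost surely, a sequence $\delta_l'\to0$ such that
$$\|u^n-v\|^2\le\|u^l-v\|^2+\delta_l'\qquad\text{for all }n\ge l\text{ and all }v\in U^*.$$
Taking for $v$ the point of $U^*$ closest to $u^l$, we get
$$\sup_{n\ge l}\|u^n-u^l\|\le2\operatorname{dist}(u^l,U^*)+\sqrt{\delta_l'}.$$
The right side has lower limit zero. So $(u^k)$ is a Cauchy sequence, and its limit lies in $U^*$. □

### 2.4. Constant gradient steps

Theorem 2.2 of [Barty et al., 2005] allows a constant $\rho_k$ when (3) holds and $\nabla\mathcal J(u^*)=0$. With a constant $\lambda_k$, the first condition can be dropped. For pointwise constraints, so can the second.

**Theorem 2.7.** *(i) Assume that $j(\cdot,x)$ is finite and $B$-strongly convex, with an $L$-Lipschitz gradient, for all $x$. Let $u^*$ be the solution of (1), and let $r^*=r_{u^*}$.*

*(ii) Assume that $r^*=0$, or that $U^f=\{u\in H:u(x)\in\Gamma(x)\text{ a.e.}\}$ with each $\Gamma(x)$ closed and convex.*

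*(iii) Assume (6) and (7a) with $q=2$, and take*
$$\lambda_k=\lambda:=\frac{4L^2}B,\qquad\rho_k\le\frac1{32b\lambda},\qquad\sum_k\gamma_k=\infty.$$

*Then $\mathbb E\|u^k-u^*\|^2\to0$. If $\sum\gamma_k([u^*]_k^2+[r^*]_k^2)<\infty$, the convergence is also almost sure.*

*(iv) Suppose moreover that $[u^*]_k+[r^*]_k=O(\epsilon_k^{\alpha/m})$ for some $\alpha>0$. If $\rho_k=\rho$ and $\epsilon_k=\min(1,A/(k+1))$ with $B\rho A>4\alpha/m$, then*
$$\mathbb E\|u^k-u^*\|^2=O(k^{-2\alpha/m}).$$

**Proof.** In the pointwise case, apply the optimality condition to the control equal to $v\in U^f$ on a Borel set and to $u^*$ elsewhere. This gives $\langle r^*(x),v(x)-u^*(x)\rangle\ge0$ a.e. So in both cases of (ii), $\Pi(u^*-\phi r^*)=u^*$ for every bounded Borel $\phi\ge0$.

Take $\phi=\rho_kK^k(\boldsymbol\xi^{k+1},\cdot)$ and put $e^k=u^k-u^*$. By nonexpansiveness,
$$\|e^{k+1}\|\le\|e^k-\gamma_kD'\|,\qquad D'=D^k-\epsilon_k^{-1}K^k(\boldsymbol\xi^{k+1},\cdot)\,r^*(\cdot).$$
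Lemma 2.9 applies to $D'$ with
$$a(x,y)=(r^k-r^*)(x)-\Delta r^*(x,y),\qquad w=\lambda(\Delta e^k+\Delta u^*).$$
Write $X=\|e^k\|$, $Y=[e^k]_k$, $\sigma=[u^*]_k$ and $\nu=[r^*]_k$. The lemma and Young's inequality give
$$\begin{aligned}\langle\mathbb E(D'|\mathcal F^k),e^k\rangle&\ge BX^2-LXY-\nu(X+Y)+\lambda Y^2-\lambda\sigma Y\\&\ge\frac B2X^2+\frac\lambda4Y^2-\Big(\frac1B+\frac1\lambda\Big)\nu^2-\lambda\sigma^2,\end{aligned}$$
where we used $LXY\le BX^2/4+\lambda Y^2/4$. The lemma and the bound on $\rho_k$ also give
$$\gamma_k\mathbb E(\|D'\|^2|\mathcal F^k)\le b\rho_k(LX+\nu+2\lambda Y+2\lambda\sigma)^2\le\frac B{32}X^2+\frac{\nu^2}{8\lambda}+\frac\lambda2(Y^2+\sigma^2).$$
When we expand the square, the terms in $Y^2$ cancel. Since $\lambda\ge4B$, we are left with

$$\mathbb E(\|e^{k+1}\|^2|\mathcal F^k)\le\Big(1-\frac{B\gamma_k}2\Big)\|e^k\|^2+3\gamma_k\Big(\frac{[r^*]_k^2}B+\lambda[u^*]_k^2\Big).\tag{15}$$

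Here $B\gamma_k/2<1$, and the last bracket tends to zero by (7a). As $\sum\gamma_k=\infty$, mean square convergence follows. The Robbins–Siegmund lemma gives the almost sure statement.

In case (iv), put $x_k=\mathbb E\|e^k\|^2$ and $c'=B\rho A/2>2\alpha/m$. For large $k$, (15) gives
$$x_{k+1}\le\Big(1-\frac{c'}{k+1}\Big)x_k+C(k+1)^{-1-2\alpha/m}.$$
The bound $x_k=O(k^{-2\alpha/m})$ follows by induction. □

**Remark 2.8 (Optimality of the rate).** With the kernels of Proposition 2.4(b), case (iv) covers $\alpha$-Hölder $u^*$ and $r^*$. No method using $k$ gradient evaluations has a better worst-case order on this class, by a classical argument (see [Novak, 1988]).

Indeed, take $j(z,x)=\frac12(z-f(x))^2$ without constraints, so that each evaluation reveals one value of $f$. Let $f$ be a sum of $2k$ disjoint bumps with independent random signs, with widths of order $k^{-1/m}$ and heights of order $k^{-\alpha/m}$. At least $k$ signs remain unobserved. Each contributes at least a constant times $k^{-1-2\alpha/m}$ to the mean square error.

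### 2.5. Technical Lemmas

**Lemma 2.9.** *Assume (6) and put $G=K^k/\epsilon_k$. Let $a,w\in L^2(\pi_k;\mathbb R^p)$ with $w(y,x)=-w(x,y)$, and set*
$$D(x,y)=G(x,y)a(x,y)+\big(G(x,y)+G(y,x)\big)w(x,y).$$
*Then, for all $e\in H$,*
$$\mathbb E\langle D(\boldsymbol\xi,\cdot),e\rangle=\int\langle a,e(x)\rangle\,d\pi_k+\int\langle a+w,\Delta e\rangle\,d\pi_k,$$
$$\mathbb E\|D(\boldsymbol\xi,\cdot)\|^2\le\frac b{\epsilon_k}\big(\|a\|_{L^2(\pi_k)}+2\|w\|_{L^2(\pi_k)}\big)^2.$$

**Proof.** In the term containing $a$, write $e(y)=e(x)+\Delta e(x,y)$. In the term containing $G(y,x)$, exchange $x$ and $y$; it becomes $-\int\langle w,e(x)\rangle\,d\pi_k$. This proves the identity. For the bound, apply the triangle inequality in $L^2(\mu\otimes\mu)$ to the three terms of $D$. Then use $G^2\le(b/\epsilon_k)G$ and the symmetry of $|w|$. □

**Lemma 2.10.** *Assume that $\sup_k\|u^k\|$ and $\sum_k\gamma_k^2\mathbb E(\|D^k\|^2|\mathcal F^k)$ are a.s. finite. Then, almost surely, for every $R$ there is a nonnegative sequence $\delta_l\to0$ such that*
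$$\frac12\|u^n-v\|^2+\sum_{k=l}^{n-1}\gamma_k\langle\bar D^k,u^k-v\rangle\le\frac12\|u^l-v\|^2+\delta_l$$
*for all $n\ge l$ and all $v\in U^f$ with $\|v\|\le R$.*

**Proof.** Expand $\|u^{k+1}-v\|^2\le\|u^k-v-\gamma_kD^k\|^2$ and sum over $l\le k<n$. This gives the inequality with $\delta_l$ replaced by
$$\frac12\sum\gamma_k^2\|D^k\|^2-\sum\gamma_k\langle D^k-\bar D^k,u^k\rangle+\Big\langle\sum\gamma_k(D^k-\bar D^k),v\Big\rangle.$$
The three series do not depend on $v$, so it suffices to show that they converge a.s., the third one in $H$.

For an integer $M$, multiply their $k$-th terms by the indicator of the $\mathcal F^k$-measurable event
$$\Big\{\max_{i\le k}\|u^i\|\le M,\ \ \sum_{i\le k}\gamma_i^2\mathbb E(\|D^i\|^2|\mathcal F^i)\le M\Big\}.$$
The first series then has finite expectation. The other two become martingales bounded in $L^2$. Hence all three converge a.s. On almost every path, some $M$ makes all the indicators equal to one. □

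**Lemma 2.11.** *Under assumptions (i) and (ii) of Theorem 2.6, every sequence $(u^n)$ in $U^f$ with $\mathcal J(u^n)\to\mathcal J^*$ satisfies $\operatorname{dist}(u^n,U^*)\to0$.*

**Proof.** The argument takes place on $(\Xi,\mu)$, and $E_t$ denotes conditional expectation given $\mathcal G_t$. The set $\mathcal C=\{u\in H:u(x)\in\Gamma(x)\text{ a.e.}\}$ is closed and convex. By (13), Fatou's lemma and convexity, $\mathcal J:\mathcal C\to\mathbb R\cup\{+\infty\}$ is coercive and weakly lower semicontinuous.

Let $1\le t\le T+1$, and let $y=(y_1,\dots,y_{t-1})$, where each $y_s$ is square integrable and $\mathcal G_s$-measurable. Say that a bounded sequence $(u^n)$ in $\mathcal C$ is *of type $(t,y)$* if:

- for $s\ge t$, each $u_s^n$ is $\mathcal G_s$-measurable;
- for $s<t$, we have $u_s^n\to y_s$ a.e. and $\sup_n|u_s^n|\in L^2(\mu)$.

The weak cluster points of such a sequence are feasible, and their first $t-1$ blocks equal $y$. Consequently,

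$$\liminf_n\mathcal J(u^n)\ge\mathcal J^*.\tag{16}$$

Let $W(y)$ be the closed convex set of solutions whose first $t-1$ blocks equal $y$. If a sequence of type $(t,y)$ has $\mathcal J(u^n)\to\mathcal J^*$, its weak cluster points lie in $W(y)$, which is thus nonempty. We prove the following by backward induction on $t$. The case $t=1$ is the lemma.

*Claim. If $(u^n)$ is of type $(t,y)$ and $\mathcal J(u^n)\to\mathcal J^*$, then $\operatorname{dist}(u^n,W(y))\to0$.*

For $t=T+1$, this is dominated convergence. Assume the claim for $t+1$, and suppose that it fails for $t$. Write $W=W(y)$. After extraction, $\mathcal J(u^n)$ is finite and $\operatorname{dist}(u^n,W)^2\ge\eta>0$ for all $n$.

*Conditional costs.* Fix $v\in W$, and put $C_n=E_t\,j(u^n(\cdot),\cdot)$ and $C=E_t\,j(v(\cdot),\cdot)$. Consider the controls equal to $u^n$ on $\{C_n<C\}$ and to $v$ elsewhere. They form a sequence of type $(t,y)$, with costs $\mathcal J^*-\int(C-C_n)^+d\mu$. By (16), this integral tends to zero. Since also $\int(C_n-C)\,d\mu\to0$, we get $C_n\to C$ in $L^1(\mu)$.

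In particular, $C$ does not depend on $v\in W$. Therefore, using one element of $W$ on a set of $\mathcal G_t$ and another on its complement gives an element of $W$.

*Conditional distances.* Let $v^n$ be the projection of $u^n$ onto $W$, and put $Y_n=E_t|u^n-v^n|^2$. Then $\int Y_n\,d\mu\ge\eta$, and

$$Y_n\le E_t|u^n-v'|^2\quad\text{a.e., for every }v'\in W.\tag{17}$$

Otherwise, replacing $v^n$ by $v'$ on the set where (17) fails would give a closer point of $W$.

Extract again so that $\sum_n\|C_n-C\|_{L^1}<\infty$. By (13),
$$Z:=\sup_nE_t|u^n|^2\le\frac1a\Big(C+\sum_n|C_n-C|+E_t\varphi\Big),$$
so $Z$ is integrable. We have $|u^n_t|^2\le Z$ and $Y_n\le2Z+2E_t|v|^2$. By the reverse Fatou lemma, $Y=\limsup Y_n$ satisfies $\int Y\,d\mu\ge\eta$.

*A measurable subsequence.* There are $\mathcal G_t$-measurable positive integers $n_1(x)<n_2(x)<\cdots$ such that, a.e., $Y_{n_i}\to Y$ and $u_t^{n_i}$ converges to some $y_t$. To construct them, let $n_i$ be the first index after $n_{i-1}$ with $|Y_{n_i}-Y|\le1/i$. Then refine in the same way for each coordinate of $u_t^{n_i}$, using its upper limit.

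Put $w^i(x)=u^{n_i(x)}(x)$. Then $E_t|w^i|^2\le Z$, and $(w^i)$ is of type $(t+1,(y,y_t))$. This is where the nesting of the $\sigma$-fields is used. Moreover,
$$|\mathcal J(w^i)-\mathcal J^*|=\Big|\int(C_{n_i}-C)\,d\mu\Big|\le\sum_{n\ge i}\|C_n-C\|_{L^1}\to0.$$
The induction hypothesis and the inclusion $W(y,y_t)\subset W$ give $\operatorname{dist}(w^i,W)\to0$. On the other hand, integrating (17) over the sets $\{n_i=n\}\in\mathcal G_t$ and summing over $n$ gives
$$\operatorname{dist}(w^i,W)^2\ge\int Y_{n_i}\,d\mu\longrightarrow\int Y\,d\mu\ge\eta.$$
This contradiction proves the claim. □

## 3. Applications

### 3.1. Least-square problem with one linear constraint

The following result shows that Theorem 2.2 is false without the correction, for every admissible choice of kernels and steps.

**Proposition 3.1.** *Let $\mu$ be uniform on $[0,1]^m$, let $p=1$, and assume (6), (7a) and (8). There is a continuous function $f$ with the following property. For*
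$$j(z,x)=\tfrac12(z-f(x))^2,\qquad U^f=\{u\in H:\langle u,f\rangle=0\},$$
*the update (2), started at the solution $u^0=0$, satisfies $\sup_k\|u^k\|=\infty$ almost surely.*

**Proof.** The functions $\psi_n(x)=\sqrt2\cos(\pi nx_1)$, $n\ge1$, are orthonormal. We take $f=\sum_{i\ge1}2^{-i}\psi_{n_i}$, with increasing indices $n_i$ to be chosen. For any choice, $|f|\le\sqrt2$, $\|f\|^2=1/3$ and $\Pi z=z-3\langle z,f\rangle f$. Since $\Pi$ is linear,
$$u^k=\Pi z^k,\qquad z^k=-\sum_{l<k}\rho_l\,r^l(\boldsymbol\xi^{l+1})K^l(\boldsymbol\xi^{l+1},\cdot),\qquad r^l=u^l-f.$$
The map $\Pi$ multiplies the supremum norm by at most $4$. Hence $|r^l|\le M_l:=\sqrt2\prod_{i<l}(1+4b\rho_i)$, and $M_l$ does not depend on the $n_i$.

Choose $k_i$ with $\tau_{k_i}\ge4^i$. By Bessel's inequality and dominated convergence, we can choose $n_i>n_{i-1}$ such that
$$\sum_{l<k_i}\rho_lM_l\,\mathbb E\big|\langle K^l(\boldsymbol\xi,\cdot),\psi_{n_i}\rangle\big|\le2^{-i}.$$
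Then $\sum_i\mathbb E|\langle z^{k_i},\psi_{n_i}\rangle|<\infty$, so $\langle z^{k_i},\psi_{n_i}\rangle\to0$ a.s.

Put $f_k(x)=\epsilon_k^{-1}\langle K^k(x,\cdot),f\rangle$. By (6) and (7a), $|f_k|\le\sqrt2$ a.e. and $f_k\to f$ in $H$. The increment
$$\langle z^{k+1}-z^k,f\rangle=-\gamma_k\,r^k(\boldsymbol\xi^{k+1})f_k(\boldsymbol\xi^{k+1})$$
has conditional mean $\gamma_k\big(\frac13-\langle r^k,f_k-f\rangle\big)$ and conditional variance at most $2\gamma_k^2\|r^k\|^2$.

On the event that $(u^k)$ is bounded, these variances are summable. By the localization used in Lemma 2.10, the sum of the centred increments converges a.s. on that event. Thus $\langle z^k,f\rangle/\tau_k\to1/3$ there, and
$$\langle u^{k_i},\psi_{n_i}\rangle=\langle z^{k_i},\psi_{n_i}\rangle-3\cdot2^{-i}\langle z^{k_i},f\rangle\to-\infty.$$
This contradicts boundedness, so the event has probability zero. □

If the steps also satisfy $\sum\rho_k\epsilon_k^2<\infty$, this problem meets every assumption of Theorem 2.3 of [Barty et al., 2005] except (3). The proof uses only that the $K^k$ and the $f_k$ are uniformly bounded, that $f_k\to f$, and that $\sum\gamma_k^2<\infty=\sum\gamma_k$. It therefore also covers, for bounded profiles, the convolution kernels suggested in Remark 2.6 of that paper. Those kernels do not by themselves ensure (3).

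On the same problem, and with the kernels of Proposition 2.4, Rule 2 converges in norm by Theorem 2.2.

### 3.2. Least-square problem with bounds

A test problem of [Barty et al., 2005] is to approximate $f(x)=\sin(100/(x+1))$ in $L^2([0,1])$ under the constraint $|u|\le1/2$. The solution is the truncation of $f$, and $r^*=2(u^*-f)$ is not zero. Their theorem therefore excludes a constant $\rho_k$.

Both $u^*$ and $r^*$ are Lipschitz. With normalized Gaussian kernels, a constant $\rho$ and $\epsilon_k$ of order $1/k$, Theorem 2.7 gives almost sure convergence and $\mathbb E\|u^k-u^*\|^2=O(k^{-2})$.

### 3.3. Reservoir management

Consider the reservoir of [Barty et al., 2005] over $T$ periods, with stock $S$ and bounded prices $\xi_1,\dots,\xi_T$ of arbitrary joint law. The release $u_t$ may depend on the first $t$ prices. For some $\eta>0$,
$$j(z,\xi)=-\sum_tz_t\xi_t-\Big(\eta+S-\sum_tz_t\Big)^{1/2},\qquad\Gamma=\Big\{z\ge0:\sum_tz_t\le S\Big\},$$
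with $j=+\infty$ where the root is undefined.

For $T\ge2$, the cost is not strictly convex and $U^f$ is not a subspace, so neither theorem of that paper applies. Here $\Gamma$ is bounded and the gradient is bounded on it. With Rule 1, the kernels of Proposition 2.4(a) and any steps satisfying (8), Theorems 2.2 and 2.6 give, almost surely,
$$\mathcal J(u^k)\to\mathcal J^*\qquad\text{and}\qquad\operatorname{dist}(u^k,U^*)\to0.$$

## 4. Conclusion

The original kernel algorithm needs an assumption on its own iterates, and no fixed choice of kernels and steps satisfying (6), (7a) and (8) can replace it. One added term makes the method converge on every closed convex feasible set, under conditions that can be checked in advance. For multistage problems, convergence holds in norm without strong convexity.

Some points remain open. When there are several solutions, we prove that the corrected iterates approach $U^*$ in the multistage case, but not that they select one of its points. Rule 2 requires two integrals per step, and a purely local rule for unbounded subgradients of general convex costs would be preferable. As in the original method, the projection is assumed to be exact, which can be expensive when constraints couple the stages. We have not tested the method numerically.

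## References

[Barty et al., 2005] Barty, K., Roy, J.-S., and Strugarek, C. (2005). A stochastic gradient type algorithm for closed loop problems. Preprint of 13 May 2005, to which our numbering refers. Journal version: *Math. Program.*, 119:51–78, 2009.

[Barty et al., 2007] Barty, K., Roy, J.-S., and Strugarek, C. (2007). Hilbert-valued perturbed subgradient algorithms. *Math. Oper. Res.*, 32(3):551–562.

[Ben-Ameur et al., 2013] Ben-Ameur, W., Bianchi, P., and Jakubowicz, J. (2013). Robust consensus in distributed networks using total variation. arXiv:1309.7264.

[Csillag et al., 2026] Csillag, D., Schuller, R., Dall'Antonia, P., Guibas, L., Velho, L., and Novello, T. (2026). Functional gradient descent with adaptive representations. arXiv:2606.16926.

[Geiersbach and Pflug, 2019] Geiersbach, C. and Pflug, G. (2019). Projected stochastic gradients for convex constrained problems in Hilbert spaces. *SIAM J. Optim.*, 29(3):2079–2099.

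[Györfi and Walk, 1997] Györfi, L. and Walk, H. (1997). On the strong universal consistency of a recursive regression estimate by Pál Révész. *Statist. Probab. Lett.*, 31:177–183.

[Hundal, 2004] Hundal, H. (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61.

[Kabanov and Stricker, 2001] Kabanov, Y. and Stricker, C. (2001). A teachers' note on no-arbitrage criteria. In *Séminaire de Probabilités XXXV*, pages 149–152. Springer.

[Novak, 1988] Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

[Robbins and Siegmund, 1971] Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press.

[Shamir and Zhang, 2013] Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *Proceedings of ICML*, pages 71–79.

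[Visintin, 1984] Visintin, A. (1984). Strong convergence results related to strict convexity. *Comm. Partial Differential Equations*, 9:439–466.

[Zhang and Simon, 2022] Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.*, 50(5). arXiv:2104.00846.
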